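# Asymptotically Exact Gate Cost of TRNG Correctors for Bias up to 1/3

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many gates a corrector for a True Random Number Generator (TRNG) needs when it may be any circuit of two-input gates. The raw bits are independent with bias at most $\delta$, and the $k$ output bits must be within $2^{-s}$ of uniform in $\ell_1$ distance. For fixed $0<\delta\le 1/3$ and $\log k\ll s\ll k$, we prove that the minimum is $(2+1/h+o(1))k$, where $h$ is the Shannon entropy of a bit of bias $\delta$. XOR gates alone attain it, at a rate tending to the entropy limit. At 10% bias the cost is about 3.007 gates per output bit.

In the same range, the second-order term is $+\Theta(\sqrt{ks})$ when $s$ is well above $k^{1/3}\log^{2/3}k$, and $-\Theta(k\log k/s)$ when $s$ is well below it. The lower bound holds for every $0<\delta<1$, but it is not attained when $h<1/4$. The results are asymptotic, and the construction is probabilistic.

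## I. Introduction

A TRNG passes its raw bits through a corrector to remove their bias. Hardware designers favor linear correctors $Y=GX$ because they are cheap [2], [3]. Skórski, Soto and Günlü [1] bounded their security through the weight enumerator of $G$. They then compared rate, security and gate count across some 20,000 codes, and found that more security tends to mean less rate and more hardware.

Such a comparison prices particular codes in particular implementations. It leaves open how much of the cost is unavoidable. A circuit could share intermediate sums, use nonlinear gates, or consume extra raw bits in order to save logic. We allow all of these and ask for the least number of gates per secure output bit.

### A. Main Contributions

We work in the biased coin model of [1], with $n$ raw bits, $k$ output bits, fixed bias bound $\delta$ and security level $s$.

- *A lower bound for arbitrary gates.* For every $0<\delta<1$ and $s>\log(1/\delta)$, a corrector that reads $n$ raw bits needs $n+2k-O(n\log n/s)$ two-input gates.

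- *A matching linear corrector.* For $\delta\le1/3$ and $\log k\ll s\ll k$, three interleaved accumulators meet this bound up to $o(k)$, with $n=k/h+o(k)$. The cost per output bit is therefore
$$2+\frac1h+o(1).$$
In this range nonlinear gates save nothing to first order, and the cheapest correctors also have asymptotically optimal rate.

- *The cost of security.* For $\delta\le 1/3$ and $\log k\le s\le k$, the formula holds exactly when $\log k\ll s\ll k$. We find the sign and order of the next term, except when $s$ is within a constant factor of $k^{1/3}\log^{2/3}k$.

## II. Related Work

Grujić and Verbauwhede [4] and the authors of [1] evaluate implementation cost code by code. Zhou and Bruck [5] reach the min-entropy rate with sparse matrices having $\omega(n\log n)$ nonzero entries. Correctors with $O(k)$ gates follow from Spielman's codes [6], and at rates near $h$ from linear-size hashing [7], [8]. These constructions leave the constant undetermined, and we know of no earlier work that determines it.

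Fan, Li and Yang [9] obtained an exact constant for a different task: if pseudorandom functions exist, then $2n+o(n)$ gates are necessary and sufficient for them. Linear lower bounds from graph structure are known for superconcentrators [10] and for XOR circuits of specific matrices [11]. Our use of small cuts and short cycles belongs to that tradition. A bound for XOR circuits would not suffice here, since correctors may be nonlinear and nonlinear gates can help even with linear maps [12].

Our construction is a variant of a transposed, punctured repeat-accumulate encoder [13]. Averaging over independent permutations goes back to Gallager [14], and the exponent $1/3$ appears in the minimum distance analysis of Kahale and Urbanke [15]. Punctured sparse-graph codes are known to reach channel capacity with bounded complexity, on the erasure channel [16] and recently, under MAP decoding, on symmetric channels [17]. Those results concern decoding and do not minimize over circuits. Conditioning Bernoulli noise on its weight before applying an $\ell_2$ bound is taken from work on code smoothing [18].

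## III. Preliminaries

We write $\log$ for the binary logarithm, $h_2$ for binary entropy, $|u|$ for Hamming weight, and $a\ll b$ for $a/b\to0$. Let $\operatorname{bias}(Z)=\mathbf E[(-1)^Z]$. A *$\delta$-source* is a sequence of independent bits with $|\operatorname{bias}(X_i)|\le\delta$. Throughout,
$$p=(1-\delta)/2,\qquad h=h_2(p),$$
and implied constants may depend on $\delta$.

A *corrector* is an acyclic circuit with $n$ input nodes, $L$ gates and $k$ designated output nodes. Each gate has two incoming wires and computes any Boolean function of them. Fan-out is unrestricted. Nodes with no path to an output are deleted, so $n$ counts only inputs that are read.

The corrector is *$s$-secure* if its output $Y$ satisfies $\|\mathbf P_Y-\mathbf P_{U_k}\|_1\le2^{-s}$ for every $\delta$-source. Let $L_\delta(k,s)$ be the least number of gates in such a corrector, over all $n$. Let $L^\oplus_\delta(k,s)$ be the same minimum for XOR gates only.

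For an XOR corrector it suffices to check i.i.d. $\mathrm{Bern}(p)$ inputs. Indeed, the distance is convex in each input bias, and changing the sign of a bias only translates $Y$.

Cauchy–Schwarz and Plancherel's theorem give, as in [1],
$$\|\mathbf P_Y-\mathbf P_{U_k}\|_1^2\le\sum_{u\ne0}\operatorname{bias}(u\cdot Y)^2 \tag{1}$$
for any $Y$. We also use the standard estimate
$$\binom mj\ge\frac{2^{mh_2(j/m)}}{m+1}. \tag{2}$$

The following consequence of known results will supply a small number of nearly uniform auxiliary bits.

**Proposition 1.** *For fixed $0<\delta<1$, we have $L^\oplus_\delta(K,K)=O(K)$.*

*Proof.* Spielman [6] gives binary linear codes of dimension $K$, length $O(K)$ and distance $d=\Omega(K)$ whose encoders $u\mapsto uG$ use $O(K)$ XOR gates. By the transposition principle [19], so does $x\mapsto Gx$. Apply this map to the XORs of disjoint groups of $a$ raw bits. By (1) the error is at most $2^{K/2}\delta^{ad}$, which is at most $2^{-K}$ for a large constant $a$. ∎

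## IV. Main Results

### A. Characterization of Gate Cost

The main theorem bounds the cost from both sides by expressions of the same form.

**Theorem 2.** *Fix $0<\delta\le1/3$. There are $c,C>0$ such that, for all large $k$ and all $\log k\le s\le k$, both $L=L_\delta(k,s)$ and $L=L_\delta^\oplus(k,s)$ satisfy*
$$c\sqrt{ks}-C\,\frac{k\log k}{s}\ \le\ L-\Big(2+\frac1h\Big)k\ \le\ C\sqrt{ks}-c\,\frac{k\log k}{s}. \tag{3}$$
*The lower bound holds for every fixed $0<\delta<1$.*

The lower bound is proved in Section IV-B, and the upper bound in Sections IV-C and IV-D. The two error terms have the same order at
$$s_*=k^{1/3}\log^{2/3}k.$$

**Corollary 1.** *Fix $0<\delta\le1/3$, and let $k\to\infty$ with $\log k\le s\le k$.*

1. *$L_\delta(k,s)/k\to2+1/h$ if and only if $\log k\ll s\ll k$. In that case, every sequence of smallest correctors has rate $k/n\to h$.*
2. *$L_\delta(k,s)-(2+1/h)k$ is $\Theta(\sqrt{ks})$ if $s/s_*$ exceeds a large constant, and $-\Theta(k\log k/s)$ if $s/s_*$ is below a small constant.*

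*Proof.* All claims except the rate follow directly from (3). For the rate, (4) and Theorem 5 below give $n\le L-2k+o(k)=k/h+o(k)$, and Proposition 6 gives $n\ge k/h$. ∎

### B. Lower Bound - Arbitrary Gates

Fix $0<\delta<1$ and an $s$-secure corrector with $s>\log(1/\delta)$. An output that is an input would give error at least $\delta$. A repeated output, or $k>n$, would give error at least $1$. So the outputs are distinct gates and $k\le n$.

Each of the $n+L-k$ non-output nodes has an outgoing wire, and there are $2L$ wires. Hence
$$n\le L+k. \tag{4}$$

Let $Q$ be a set of nodes. Its *weight* $\operatorname{wt}(Q)$ is the number of inputs in it. A gate is *enclosed* by $Q$ if the gate and both its predecessors belong to $Q$. Define
$$\phi(Q)=\#\{\text{non-output gates in }Q\}-\#\{\text{gates enclosed by }Q\}.$$
A negative value means that some outputs are fed through too narrow a cut.

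**Lemma 3.** *If $\phi(Q)<0$, then $\operatorname{wt}(Q)\ge s/\log(1/\delta)$.*

*Proof.* Let $T$ be the set of outputs in $Q$, and let $R$ be the set of gates in $Q$ that are not enclosed. Then $|R|=|T|+\phi(Q)<|T|$. Every value in $Q$ is determined by the inputs in $Q$ and the values on $R$.

Freeze the inputs in $Q$ to zero and let the other inputs be uniform. The outputs in $T$ then take at most $2^{|T|-1}$ joint values, so $\|\mathbf P_Y-\mathbf P_{U_k}\|_1\ge1$.

If $\mu_\pm$ is the law of a bit of bias $\pm\delta$, a frozen bit has law
$$\frac{1+1/\delta}{2}\,\mu_++\frac{1-1/\delta}{2}\,\mu_-.$$
The frozen source is thus an affine combination of $\delta$-sources, with coefficients whose absolute values sum to $\delta^{-\operatorname{wt}(Q)}$. The triangle inequality gives $1\le\delta^{-\operatorname{wt}(Q)}2^{-s}$. ∎

We will find such a set using a standard form of the Moore bound. Loops and parallel edges are allowed, and a loop adds two to the degree.

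**Lemma 4.** *A multigraph with $M\ge1$ vertices and at least $2M$ edges has a subgraph with more edges than vertices and at most $4\log M+10$ edges.*

*Proof.* Repeatedly delete vertices of degree at most two. Deleting all vertices in this way would remove at most $2M-1$ edges, so a nonempty subgraph of minimum degree at least three remains. Grow a breadth-first tree in it.

Let $n_i$ count the vertices at depth $i$, and let $a_i$ count the ends of non-tree edges there. Then $n_1\ge3-a_0$, and $n_{i+1}\ge2n_i-a_i$ for $i\ge1$. Put $r=\lfloor\log M\rfloor+2$. If the depths below $r$ met at most one non-tree edge, then $\sum_{i<r}a_i\le2$ and $n_r\ge2^{r-1}>M$.

So two non-tree edges have all their ends at depth at most $r$. Take these edges together with the tree paths from their ends to the root. ∎

**Theorem 5.** *Let $0<\delta<1$ and $s>\log(1/\delta)$. Every $s$-secure corrector satisfies*
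$$L\ge n+2k-\frac{144\,n\,(2\log n+5)\log(1/\delta)}{s}.$$

*Proof.* Suppose not. Put $E=n+2k-L>0$ and $\lambda=4n/E$. Since $E\le n+k\le2n$, we have $\lambda\ge2$. The supposition and Lemma 3 give
$$\phi(Q)\ge0\quad\text{whenever}\quad\operatorname{wt}(Q)\le9\lambda(8\log n+20). \tag{5}$$

Given a partition of the nodes, a gate *touches* the parts containing it or one of its predecessors. It is *crossing* if it touches more than one part. If $\mathcal F$ is a set of crossing gates and $Q_1,\dots,Q_j$ are all the parts they touch, then
$$\phi(Q_1\cup\dots\cup Q_j)\le\sum_i\phi(Q_i)-|\mathcal F|. \tag{6}$$

*Choosing a partition.* Call a partition admissible if every part has $\operatorname{wt}(Q)\le3\lambda$ and $\phi(Q)\le1$, and
$$\sum_Q\big(1-2\phi(Q)\big)\ge E.$$
The partition into singletons is admissible, since its sum is $(n+k)-(L-k)=E$. Take an admissible partition with the fewest parts. By (5), every part has $\phi\in\{0,1\}$.

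Call a part *heavy* if its weight exceeds $\lambda$. The number $M$ of heavy parts is at most $n/\lambda=E/4$. Every other part has *type* 0 or 1 according to its value of $\phi$. The numbers $N_0,N_1$ of parts of these types satisfy
$$N_0-N_1\ge E-M\ge3M,\qquad N_0>0.$$

Every type 0 part is touched by a crossing gate. Otherwise it would enclose all its gates and be closed under taking successors. It would then contain an output and have $\phi<0$.

Every such crossing gate also touches a heavy part. Otherwise, merge the two or three parts $Q_i$ that it touches. The union $Q$ has weight at most $3\lambda$, and (6) gives $\phi(Q)\le\sum_i\phi(Q_i)-1\le1$. Moreover,
$$1-2\phi(Q)\ge3-2\sum_i\phi(Q_i)\ge\sum_i\big(1-2\phi(Q_i)\big).$$
The merged partition would be admissible, contradicting minimality. In particular, $M\ge1$.

*Finding a narrow cut.* For each type 0 part, choose one crossing gate that touches it. Form a multigraph whose vertices are the heavy parts and the type 1 parts. Each chosen gate gives one edge, joining the vertices it touches, and this edge is a loop if it touches only one vertex. By (5) and (6), no subgraph with at most $8\log n+20$ edges has more edges than vertices. In particular, no vertex has two loops.

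A gate is chosen at most twice, and a gate chosen twice is a loop at a heavy vertex. The multigraph therefore has at least $N_0-M\ge N_1+2M$ edges. Each edge has a heavy end.

Delete the isolated type 1 vertices, and contract one edge at each remaining type 1 vertex. This leaves $M$ vertices and at least $2M$ edges. Take the subgraph given by Lemma 4 and undo the contractions. Each of its edges brings back at most one type 1 vertex, together with that vertex's contracted edge. We obtain a subgraph with more edges than vertices and at most $8\log n+20$ edges, a contradiction. ∎

It remains to bound $n$. This is a standard information-spectrum argument.

**Proposition 6.** *Fix $0<\delta<1$. There is $c>0$ such that, for large $k$ and $3\log k\le s\le k$, every $s$-secure corrector has $n\ge k/h+c\sqrt{ks}$.*

*Proof.* Taking $c\le1$, we may assume $k\le n\le(1+1/h)k$. Let $X$ be i.i.d. $\mathrm{Bern}(p)$, and put $j=\lfloor pn-\frac p4\sqrt{ks}\rfloor\ge0$. By (2) and the bound of relative entropy by $\chi^2$ divergence,
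$$\mathbf P\{|X|=j\}\ge\frac1{n+1}\exp\Big(-\frac{(pn-j)^2}{np(1-p)}\Big)\ge\frac{2^{-s/2}}{n+1}>2^{-s}.$$

Suppose each word of weight $j$ had probability at least $2^{1-k}$. The set $\mathcal A$ of their images would satisfy $\mathbf P_{U_k}(\mathcal A)\le\mathbf P_Y(\mathcal A)/2$, so the error would be at least $\mathbf P_Y(\mathcal A)>2^{-s}$. Hence
$$nh-(pn-j)\log\frac{1-p}p>k-1,$$
which proves the claim. ∎

*Proof of the lower bound in Theorem 2.* For $s<3\log k$ the bound is trivial once $C$ is large. For $n>(4+1/h)k$ it follows from (4). In the remaining case $n=O(k)$, and we combine Theorem 5 with Proposition 6. ∎

### C. Upper Bound - Spectrum of an Accumulator

Our building block is a *stream*. It turns $m$ raw bits $X_i$ and $B$ seed bits $V_b$ into a word $S\in\mathbb F_2^k$, using $m$ gates.

Split the indices $1,\dots,m$ into $B$ consecutive *blocks* of length at most $\lceil m/B\rceil$. Compute
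$$Z_i=\begin{cases}V_b\oplus X_i,&\text{if $i$ is the first index of block $b$},\\ Z_{i-1}\oplus X_i,&\text{otherwise.}\end{cases}$$
Split the positions $1,\dots,k$ into consecutive *groups* $J_1,\dots,J_m$ of sizes $r_i\in\{2,3\}$, followed by $t$ *idle* positions. The word $S$ equals $Z_i$ on $J_i$ and zero on the idle positions. In this subsection the seeds are uniform and independent of $X$.

For $u\in\mathbb F_2^k$, let $\sigma_i$ be the parity of $u$ on $J_i$, and put $\tau_j=\sigma_1\oplus\dots\oplus\sigma_{j-1}$. Call $u$ *even* if $\sigma$ has even parity on every block. Collecting the coefficients of $V_b$ and $X_j$ in $u\cdot S$ gives
$$\operatorname{bias}(u\cdot S)=\begin{cases}\operatorname{bias}(\tau\cdot X),&u\text{ even},\\0,&\text{otherwise.}\end{cases} \tag{7}$$
For even $u$ we have $\tau_1=\tau_{m+1}=0$, and $\tau$ determines $\sigma$. Put $\omega(u)=|\tau|$ for even $u$, and $\omega(u)=\infty$ otherwise.

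With each word $u$ weighted by $\theta^{|u|}$, the even and odd patterns on a group of size $r$ have total weights
$$e_2=1+\theta^2,\qquad e_3=1+3\theta^2,\qquad o_2=2\theta,\qquad o_3=3\theta+\theta^3.$$
For $0\le\theta\le1$ we have $o_r\le\min\{1,3\theta\}\,e_r$. Write
$$\Psi(\theta)=(1+\theta)^t\prod_{i=1}^m e_{r_i}.$$

**Lemma 7.** *For $0\le\theta\le1$ and $0\le z<1$,*
$$\sum_u\theta^{|u|}z^{\omega(u)}\le\Psi(\theta)\Big(1+\frac{9z}{1-z}\,\theta^2\Big)^m.$$

*Proof.* Use $o_r\le3\theta e_r$ and sum over all paths $\tau_1,\dots,\tau_{m+1}$ from $0$ to $0$. This bounds the left side by $\Psi(\theta)(\mathsf T^m)_{00}$, where
$$\mathsf T=\begin{pmatrix}1&3\theta\\3\theta z&z\end{pmatrix}.$$
The vector $y=(1,\,3\theta z/(1-z))^{\top}$ satisfies $\mathsf Ty\le(1+\frac{9z}{1-z}\theta^2)y$ entrywise, and $(\mathsf T^m)_{00}\le(\mathsf T^my)_0$. ∎

On i.i.d. inputs, (1) cannot certify rates above the collision entropy $1-\log(1+\delta^2)$, which is less than $h$. We therefore need a version of the bound for inputs of typical weight.

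**Lemma 8.** *Let $X$ be a mixture of uniform distributions on spheres $\{|x|=j\}$ with $|1-2j/m|\le\delta'\le0.34$. Put $h'=h_2((1-\delta')/2)$ and*
$$F_w=\sum_{|u|=w}\operatorname{bias}(u\cdot S)^2,\qquad \bar w=\min\{w,k-w\}.$$
*Then, for $0<\theta\le1$,*
$$F_w\,\theta^{\bar w}\le(m+1)^2\,\Psi(\theta)\,\min\Big\{1+\tfrac65\theta^2,\ 2^{1-h'}\Big\}^m.$$

*Proof.* By convexity, we may take $X$ uniform on one sphere. If $S'$ is an independent copy of $S$, then
$$F(\theta):=\sum_wF_w\theta^w=\mathbf E\big[(1+\theta)^{k-|S\oplus S'|}(1-\theta)^{|S\oplus S'|}\big].$$
The integrand is nonnegative. The sum $\sum_wF_w\theta^{k-w}$ is the same expectation with an extra sign $(-1)^{|S\oplus S'|}$. Hence $F_w\theta^{\bar w}\le F(\theta)$.

By (2), the law of $X$ is pointwise at most $m+1$ times the i.i.d. $\mathrm{Bern}(j/m)$ law. So $F(\theta)$ is at most $(m+1)^2$ times the sum in Lemma 7 with $z=(1-2j/m)^2$. Since $9z/(1-z)\le6/5$, this gives the first bound.

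For the second, (7), the inequality $o_r\le e_r$ and Plancherel's theorem give
$$F(\theta)\le\Psi(\theta)\sum_{\tau\in\mathbb F_2^m}\operatorname{bias}(\tau\cdot X)^2=\Psi(\theta)\,2^m\binom mj^{-1}.$$
Now apply (2). ∎

The next inequality is what makes three streams sufficient. Put
$$q=(1+\theta^{3/2})^2,\qquad\Delta=\ln\frac q{e_3},\qquad\Gamma=\ln\frac{q^2}{e_2^3}.$$

**Lemma 9.** *For $0\le\theta\le1$ we have $\Delta\ge\theta^{3/2}(1-\theta)^2/8$. If also $0\le\kappa\le1/12$, then*
$$\kappa\Gamma+(1-3\kappa)\Delta-\frac\Delta{20}\ \ge\ \begin{cases}\frac65\theta^2,&\theta\le1/5,\\ \kappa\ln2,&\theta\ge1/5.\end{cases} \tag{8}$$

*Proof.* Let $v=\sqrt\theta$. Then
$$\Delta\ge\frac{q-e_3}q=\frac{v^3(2-3v+v^3)}q=\frac{v^3(1-v)^2(2+v)}q.$$
The first claim follows from $q\le4$ and $1-\theta\le2(1-v)$.

Suppose $\theta\le1/5$. The ratio $(2-3v+v^3)/(vq)$ decreases in $v$ and exceeds $1.4$ at $\theta=1/5$. Thus $\Delta\ge1.4\,\theta^2$. Also $\Gamma\ge2\Delta$, since $e_2^3\le e_3^2$. The left side of (8) is therefore at least $\frac{13}{15}\Delta\ge\frac65\theta^2$.

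Suppose $\theta\ge1/5$. Since $1-3\kappa-\frac1{20}\ge0.7\ge8.4\,\kappa$, it suffices to show that $g=\Gamma+8.4\,\Delta$ is at least $\ln2$. We have
$$\frac{dg}{d\theta}=\frac{3v(1-v)}{(1+v^3)(1+3v^4)}\left[\frac{2(1+3v^4)}{1+v^4}+8.4\,(1-v-v^2-v^3)\right].$$
The derivative of the bracket in $v$ is at most $16v^3-8.4(1+2v+3v^2)<0$. So $g$ first increases and then decreases, and its minimum on $[1/5,1]$ is at an endpoint. At $\theta=1$ we have $g=\ln2$. At $\theta=1/5$ we have $\Gamma>0.22$ and $\Delta>0.057$, so $g>0.698>\ln2$. ∎

### D. Upper Bound - Three Interleaved Streams

We now add three streams after permuting two of them. At high security levels we use many seeds. At low security levels we use idle positions, each of which saves a gate.

**Theorem 10.** *Fix $0<\delta\le1/3$. There are $c_0,c,C>0$ such that, for large $k$ and $\log k\le s\le c_0k$, some $s$-secure XOR corrector has at least $k-4k^{1/3}$ outputs and at most*
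$$\Big(2+\frac1h\Big)k+C\sqrt{ks}-c\,\frac{k\log k}s$$
*gates.*

*Proof.* We choose sufficiently small constants $\alpha$, $\varepsilon$, $c_0$ in this order, and then take $k$ large.

*Step 1: Parameters.* Put $D=\lceil20s\rceil$ and
$$(B,t)=\begin{cases}\big(1,\ \lfloor\varepsilon k\log k/s\rfloor\big),&s\le\varepsilon s_*,\\ \big(\lceil48\sqrt{kD}\,\rceil,\ 0\big),&s>\varepsilon s_*.\end{cases}$$
Then $t\le\varepsilon k$, so
$$\beta_w:=\mathrm e^{12}\big(t/k+\sqrt{w/k}\,\big)\le\tfrac12\qquad\text{for }w\le\alpha k.$$
Let $w_0$ be the largest integer $w\in[0,\alpha k]$ with $\beta_w^w>2^{-D}$, where $\beta_0^0=1$. Then $w_0<D$. Define
$$\mathcal L=\{u\ne0:\ \min(|u|,k-|u|)\le w_0\},\qquad\Lambda=\log|\mathcal L|.$$

If $w_0=0$, then $\Lambda=0$. Otherwise $|\mathcal L|\le2(\mathrm ek/w_0)^{w_0}$, which gives $\Lambda=O(s\log k)$. If in addition $s\ge k^{1/4}$, then $t/k\le k^{-1/5}$, and for small $\alpha$,
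$$\beta_{w_0}\le2\mathrm e^{12}(w_0/k)^{1/5}\le\big(w_0/(\mathrm ek)\big)^{1/6}.$$
Thus $\Lambda\le6D+1$ whenever $s\ge k^{1/4}$.

Now set
$$\xi=\sqrt{\frac{D+\Lambda}k},\qquad h'=h_2(p-\xi),\qquad m=\Big\lceil\frac{k+D}{3h'}\Big\rceil,\qquad\kappa=1-\frac k{3m}.$$
We can make $\xi$ as small as we wish by reducing $c_0$. Since $1-h\le1-h_2(1/3)<0.082$, we may therefore assume
$$\delta+2\xi\le0.34,\qquad0\le\kappa\le\tfrac1{12},\qquad\tfrac k3\le m\le\tfrac{4k}{11},\qquad B\le m.$$

*Step 2: The circuit.* Take three streams on disjoint raw bits and seeds, with $t_1=t_2=0$ and $t_3=t$ idle positions. Suitable groups exist because $2m\le k-t_\nu\le3m$. Use the same groups and blocks in the first two streams. For coordinate permutations $\pi_1,\pi_2$, output
$$Y=\pi_1S^{(1)}\oplus\pi_2S^{(2)}\oplus S^{(3)}.$$
Produce the $3B$ seeds from fresh raw bits by Proposition 1, with error at most $2^{-s-1}$. The number of gates is
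$$3m+(2k-t)+O(B+s)=\Big(2+\frac1h\Big)k-t+O(k\xi).$$

For $s\ge k^{1/4}$ we have $k\xi=O(\sqrt{ks})$. For $s<k^{1/4}$ we have $k\xi=O(\sqrt{ks\log k})=o(t)$. Finally, for $s>\varepsilon s_*$ we have $k\log k/s=O(\sqrt{ks})$. The claimed size follows in every case.

From now on the seeds are uniform and the raw bits are i.i.d. $\mathrm{Bern}(p)$. By (7),
$$\operatorname{bias}(u\cdot Y)=\delta^{\Omega(u)},\qquad\Omega(u)=\omega_1(\pi_1^{-1}u)+\omega_2(\pi_2^{-1}u)+\omega_3(u).$$
Let $\tilde Y$ be the output when each stream's input is conditioned on $\big||X|/m-p\big|\le\xi$. Hoeffding's inequality gives
$$\eta:=\|\mathbf P_Y-\mathbf P_{\tilde Y}\|_1\le12\,\mathrm e^{-2m\xi^2}\le2^{-(D+\Lambda)/2}. \tag{9}$$

Choose $\pi_1,\pi_2$ independently and uniformly. If $f_1,f_2,f_3$ are nonnegative functions and $a_\nu=\sum_{|u|=w}f_\nu(u)$, then
$$\mathbf E\sum_{|u|=w}f_1(\pi_1^{-1}u)f_2(\pi_2^{-1}u)f_3(u)=a_1a_2a_3\binom kw^{-2}. \tag{10}$$

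Suppose that $w\ge1$ and that $a_\nu\theta^w\le\exp(t_\nu\theta+3k\theta^2)$ for all $0<\theta\le1$. Taking $\theta=w/(t_\nu+\sqrt{kw})$ gives $a_\nu\le\big(\mathrm e^4(t_\nu+\sqrt{kw})/w\big)^w$. Since $\binom kw\ge(k/w)^w$, we obtain
$$a_1a_2a_3\binom kw^{-2}\le\beta_w^w. \tag{11}$$
The right side of Lemma 7 for $z\le1/3$ is at most $\exp(t_\nu\theta+3k\theta^2)$, because $7.5\,m\le3k$. So is the right side of Lemma 8 after division by $(m+1)^2$.

*Step 3: Words outside $\mathcal L$.* We claim that
$$\mathbf E\sum_{u\notin\mathcal L,\ u\ne0}\operatorname{bias}(u\cdot\tilde Y)^2\le k^9\,2^{-D}. \tag{12}$$
By (10), the words of weight $w$ contribute $R_w=F_w^{(1)}F_w^{(2)}F_w^{(3)}\binom kw^{-2}$. Lemma 8 applies with $\delta'=\delta+2\xi$.

If $w_0<\bar w\le\alpha k$, then (11), with $\bar w$ in place of $w$, gives $R_w\le(m+1)^62^{-D}$.

If $\bar w>\alpha k$, take $\theta=(\bar w/(k-\bar w))^{2/3}\in[\alpha^{2/3},1]$. By (2),
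$$\binom kw^2\theta^{3\bar w}\ge\frac{q^k}{(k+1)^2}.$$
Exactly $9\kappa m+t$ of the $3m$ groups have size two, so
$$\ln\frac{\Psi_1\Psi_2\Psi_3}{q^k}=-3m\big[\kappa\Gamma+(1-3\kappa)\Delta\big]+t\ln\frac{(1+\theta)e_2}{e_3}.$$
We have $(1+\theta)e_2-e_3=\theta(1-\theta)^2$. By Lemma 9, the last term is therefore at most $8\varepsilon\alpha^{-1/3}k\Delta\le k\Delta/40$. Lemma 8 and (8) now give
$$\ln\frac{R_w}{(m+1)^6(k+1)^2}\le\begin{cases}-k\Delta/40,&\theta\le1/5,\\3m(1-h'-\kappa)\ln2,&\theta\ge1/5.\end{cases}$$

In the first case $\Delta\ge\alpha/13$, so the bound is at most $-D\ln2$ for small $c_0$. In the second case $3m(1-h'-\kappa)=k-3mh'\le-D$. Summing over $w$ proves (12).

*Step 4: Words of small weight.* Lemma 7 with $z=\delta$, together with (10) and (11), gives
$$\mathbf E\sum_{1\le|u|\le w_0}\delta^{\Omega(u)}\le\sum_{w\ge1}2^{-w}=1. \tag{13}$$
Call $u$ *bad* if $1\le|u|\le w_0$ and $\Omega(u)\le D$. We claim that
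$$\mathbf E\,\#\{\text{bad words}\}\le k^{1/3}. \tag{14}$$

In one stream, consider a word of weight $w\le w_0$ that avoids the idle positions and has $\omega\le D$. Its weight is even. List its support as $x_1<\dots<x_w$, with $x_l\in J_{i_l}$. Then
$$\omega=\sum_l(i_{2l}-i_{2l-1}),\qquad\sum_l(x_{2l}-x_{2l-1})\le3\omega+w\le4D.$$
The word is determined by the points $x_{2l-1}$ and the positive gaps $x_{2l}-x_{2l-1}$. The number of such words is therefore at most
$$\binom k{w/2}\binom{4D}{w/2}\le\frac{(4\sqrt{kD})^w}{w!}.$$
If idle positions are allowed, the binomial theorem gives the bound $(t+4\sqrt{kD})^w/w!$.

Let $\rho_w$ be the probability that a uniform word of weight $w$ has $\omega_1\le D$. By (10), the expectation in (14) is at most
$$\sum_{w=1}^{w_0}\frac{(t+4\sqrt{kD})^w}{w!}\,\rho_w^2. \tag{15}$$

Suppose $s\le\varepsilon s_*$. The count above and $\binom kw\ge(k/2)^w/w!$ give $\rho_w^2\le(64D/k)^w$. Thus (15) is at most
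$$\exp\big(64D(t+4\sqrt{kD})/k\big)=\exp\big(O(\varepsilon)\log k\big)\le k^{1/3}.$$

Suppose $s>\varepsilon s_*$, so that $t=0$. The groups of one block cover at most $3k/B$ positions, and the support of an even word can be paired within blocks. Draw the $w$ positions in order, without replacement. For even $w$ there are $(w-1)!!\le\sqrt{w!}$ pairings of the draws, and each respects the blocks with probability at most $(6/B)^{w/2}$. Hence $\rho_w^2\le w!\,(6/B)^w$, and (15) is at most
$$\sum_{w\ge1}\big(24\sqrt{kD}/B\big)^w\le1.$$
This proves (14).

*Step 5: Words of weight near $k$.* The first stream has $k-2m\ge3k/11$ groups of size three. If $|u|\ge k-w_0$, then $\pi_1^{-1}u$ has odd parity on at least $k/4$ of them. Even words satisfy $|\sigma|\le2|\tau|$, so $\Omega(u)\ge k/8$. For every choice of permutations,
$$\sum_{|u|\ge k-w_0}\delta^{2\Omega(u)}\le2^{\Lambda-k/4}\le2^{-D}. \tag{16}$$

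*Step 6: Removing bad words.* By Markov's inequality, we can fix permutations for which the quantities in (12), (13) and (14) are each at most four times the stated bound. Delete one output from the support of each bad word. At least $k-4k^{1/3}$ outputs remain.

Let $\mathcal U$ be the set of nonzero words supported on the remaining outputs. None of them is bad, so (13) and (16) give
$$\sum_{u\in\mathcal U\cap\mathcal L}\operatorname{bias}(u\cdot Y)^2\le4\delta^D+2^{-D}\le5\cdot2^{-D}.$$
Corresponding biases of $Y$ and $\tilde Y$ differ by at most $\eta$. By (9) and (12),
$$\sum_{u\in\mathcal U}\operatorname{bias}(u\cdot\tilde Y)^2\le4k^92^{-D}+10\cdot2^{-D}+2^{\Lambda+1}\eta^2\le(4k^9+12)\,2^{-D}.$$
By (1) and (9), the remaining outputs of $Y$ are within $k^52^{-D/2}\le2^{-5s}$ of uniform. Adding the error of the seeds gives a total of at most $2^{-s}$. ∎

*Proof of the upper bound in Theorem 2.* For $s\le c_0k/2$, apply Theorem 10 with $k+\lceil\sqrt k\rceil$ and $2s$ in place of $k$ and $s$, and discard surplus outputs. For $c_0k/2<s\le k$, Proposition 1 gives $O(k)=O(\sqrt{ks})$ gates, while $k\log k/s=O(\log k)$. ∎

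### E. Optimality Discussion

Corollary 1 shows that the range of security levels cannot be widened within $\log k\le s\le k$. The bound $\delta\le1/3$ comes from our estimates, and we do not claim that it is sharp. Some restriction on the bias is necessary, however. If the raw bits carry little entropy, a circuit of this size has too little branching to preserve it.

**Proposition 11.** *Fix $\delta<1$ with $h<1/4$, which holds for $\delta\ge0.92$. If $s\gg\log k$, then $\liminf_{k\to\infty}L_\delta(k,s)/k>2+1/h$.*

*Proof.* Suppose that $L\le(2+1/h+o(1))k$ along a sequence of correctors, and use i.i.d. $\mathrm{Bern}(p)$ inputs. Continuity of entropy gives $nh\ge H(Y)\ge k-o(k)$. Together with (4) and Theorem 5, this gives $n=k/h+o(k)$.

Call a node a *root* if it is an output or has at least two outgoing wires. Counting wires as for (4) shows that there are at most $L-n+2k\le(4+o(1))k$ roots. Assign each input to the first root on its forward path, which may be the input itself. Since $1/h>4$, a positive fraction of the inputs share their root with another input.

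Order the roots topologically. Given the earlier roots, a root with $a$ assigned inputs is a Boolean function of $a$ fresh independent bits. Its conditional entropy is at most $ah$. For $a\ge2$ it is at most $a(h-\gamma)$, where $\gamma>0$ depends only on $\delta$. Indeed, for $a\ge2/h$ it is at most $1\le ah/2$. For $2\le a<2/h$ there are finitely many Boolean functions, and none is injective.

The chain rule now gives $H(Y)\le nh-\gamma'k$ for some constant $\gamma'>0$. This contradicts $H(Y)\ge k-o(k)$. ∎

## V. Numerical Evaluations

The table evaluates the limiting cost per output bit for $\log k\ll s\ll k$. The area column uses the convention of [1], which charges 2.67 Gate Equivalents (GE) per XOR. The last column is the largest asymptotic rate that (1) can certify without conditioning.

| Bias $\delta$ | Rate $h$ | Gates $2+1/h$ | XOR area (GE) | $1-\log(1+\delta^2)$ |
|---|---|---|---|---|
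| 0.05 | 0.9982 | 3.002 | 8.01 | 0.9964 |
| 0.1 | 0.9928 | 3.007 | 8.03 | 0.9856 |
| 0.2 | 0.9710 | 3.030 | 8.09 | 0.9434 |
| 1/3 | 0.9183 | 3.089 | 8.25 | 0.8480 |

These values are limits. The constants in our proofs are large, so they give no guarantee at block lengths of a few hundred bits. The model also counts gates only, and does not charge for wiring, depth or registers.

## VI. Conclusion

For fixed bias at most $1/3$ and $\log k\ll s\ll k$, a secure output bit costs $2+1/h+o(1)$ two-input gates. In the matching circuit, each raw bit costs one XOR to accumulate and each output costs two XORs to form. The security level affects only the second-order term, which changes sign around $s=k^{1/3}\log^{2/3}k$.

It remains open to find the largest bias for which the formula holds, to make the permutations explicit, and to obtain constants that are useful at practical block lengths.

## References

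[1] M. Skórski, F.-J. Soto, and O. Günlü, "Exact bias of linear TRNG correctors: Spectral approach," arXiv:2509.26393, 2025.

[2] M. Dichtl, "Bad and good ways of post-processing biased physical random numbers," in *Fast Software Encryption*, 2007.

[3] P. Lacharme, "Post-processing functions for a biased physical random number generator," in *Fast Software Encryption*, 2008.

[4] M. Grujić and I. Verbauwhede, "Optimizing linear correctors: A tight output min-entropy bound and selection technique," *IEEE Trans. Inf. Forensics Security*, 2024.

[5] H. Zhou and J. Bruck, "Linear transformations for randomness extraction," arXiv:1209.0732, 2012.

[6] D. A. Spielman, "Linear-time encodable and decodable error-correcting codes," *IEEE Trans. Inf. Theory*, 1996.

[7] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, "Cryptography with constant computational overhead," in *STOC*, 2008.

[8] E. Druk and Y. Ishai, "Linear-time encodable codes meeting the Gilbert–Varshamov bound and their cryptographic applications," in *ITCS*, 2014.

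[9] Z. Fan, J. Li, and T. Yang, "The exact complexity of pseudorandom functions and the black-box natural proof barrier for bootstrapping results in computational complexity," in *STOC*, 2022.

[10] G. Lev and L. G. Valiant, "Size bounds for superconcentrators," *Theoret. Comput. Sci.*, 1983.

[11] A. V. Chashkin, "On the complexity of Boolean matrices, graphs and their corresponding Boolean functions," *Discrete Math. Appl.*, 1994.

[12] "Nonlinear gates help compute linear Boolean maps," arXiv:2612.48834.

[13] D. Divsalar, H. Jin, and R. J. McEliece, "Coding theorems for 'turbo-like' codes," in *Allerton Conf.*, 1998.

[14] R. G. Gallager, *Low-Density Parity-Check Codes*. MIT Press, 1963.

[15] N. Kahale and R. Urbanke, "On the minimum distance of parallel and serially concatenated codes," in *ISIT*, 1998.

[16] H. D. Pfister, I. Sason, and R. Urbanke, "Capacity-achieving ensembles for the binary erasure channel with bounded complexity," arXiv:cs/0409026, 2004.

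[17] K. Kasai, "MacKay-Neal codes achieve capacity under MAP decoding," arXiv:2610.10277, 2026.

[18] T. Debris-Alazard, L. Ducas, N. Resch, and J.-P. Tillich, "Smoothing codes and lattices: Systematic study and new bounds," arXiv:2205.10552, 2022.

[19] P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory*. Springer, 1997, ch. 13.
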